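# Fuzzy histograms on unequally spaced nodes: a sharp threshold for the mesh ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the fuzzy histogram density estimator of Loquin and Strauss when its nodes are imposed and unequally spaced, and its membership functions may be adapted to them. Suppose that the gaps between nodes lie in $[h,\rho h]$, with $\rho$ bounded. We determine the smallest Integrated Mean Squared Error ($IMSE$) that can be guaranteed for all such nodes and all densities in a $C^2$ ball. After optimization of $h$, its exact order is $n^{-4/5}+(\rho-\sqrt2)_+^{4/5}\,n^{-2/3}$. If the counting cells form an ordered partition and may extend over $s$ gaps on each side, $\sqrt2$ is replaced by $\sqrt{1+(2s-1)^2}$. On Poisson nodes, no fuzzy partitions whose cells span a fixed number of gaps improve on $n^{-2/3}$.

*Key words:* Density estimation; Fuzzy histogram; Frequency polygon; Irregular mesh; Lower bound.

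## 1 Introduction

A histogram depends on a partition that the data do not dictate. To weaken this dependence, Loquin and Strauss (2008) use two fuzzy partitions built on the same nodes. The first, $(A_k)$, counts the i.i.d. observations $X_1,\dots,X_n$, and the second, $(B_k)$, interpolates the counts:

$$Acc_k=\sum_{i=1}^n\mu_{A_k}(X_i),\qquad f_n(x)=\frac1n\sum_k\frac{Acc_k}{w_k}\,\mu_{B_k}(x),\qquad w_k=\int\mu_{B_k}.\tag{1}$$

The estimate is a probability density for every sample. Their nodes are equally spaced, so that $w_k$ is the bin width, and they obtain an $IMSE$ of order $\mathcal O(n^{-2/3})$ for $C^2$ densities.

On equally spaced nodes, the room for improvement is known. Triangular $B_k$ give $n^{-4/5}$, which is the minimax rate. This covers the frequency polygon (Scott, 1985) and the edge frequency polygon (Jones et al., 1998); see also Jones (1989) and Waltman et al. (2005).

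Fuzzy partitions are also defined on unequally spaced nodes (Perfilieva, 2006), but there the usual construction meets a difficulty. The polygon joining the midpoints of unequal histogram bars does not in general integrate to one (Scott, 1992). We therefore ask how much irregularity of the nodes a good choice of membership functions in (1) can absorb.

In the worst case over the nodes, the answer is a factor $\sqrt2$ between the longest and the shortest gap. Up to this ratio, explicit memberships give $n^{-4/5}$. Beyond it, some nodes force the rate back to $n^{-2/3}$, whatever the memberships. We find the exact order of the error through this transition, and the exact threshold for wider counting cells. We know of no earlier threshold or lower bound of this kind. The lower bounds concern estimators of the form (1), with partitions that do not depend on the sample. They do not apply, for instance, to a polygon divided afterwards by its integral.

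Three classical ideas are used. Fuzzy sets are represented by random crisp sets (Goodman, 1982). The bias of a positive operator is tested on $1,x,x^2$ (Korovkin, 1960). The quantity tracked in Lemma 1 is a discrete analogue of the potentials used in martingale embedding (Chacon and Walsh, 1976).

Section 2 describes the partitions and section 3 the risk. Section 4 gives the constructions. Section 5 gives the matching lower bound, the optimal bin width and some consequences.

## 2 Preliminary concepts

The *nodes* form an increasing sequence $m=(m_k)_{k\in\mathbb Z}$, unbounded in both directions. The *gap* $I_k=[m_k,m_{k+1}]$ has length $g_k$. For any sequence we write $\bar t_k=(t_k+t_{k+1})/2$. Functions that agree almost everywhere are identified.

**Definition 1** *A strong fuzzy partition of reach $s\in\{1,2,\dots\}$ is a family of measurable functions $\mu_{A_k}\ge0$ such that $\sum_k\mu_{A_k}=1$ and $\mu_{A_k}$ vanishes outside $[m_{k-s},m_{k+s}]$. It is ordered if $\sum_{j>k}\mu_{A_j}$ is nondecreasing for every $k$.*

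A partition is ordered whenever each $\mu_{A_k}$ is nondecreasing up to $m_k$ and nonincreasing afterwards. For $s=1$ the converse holds too. Thus the ordered partitions of reach 1 are those given by conditions (1)–(5) of Definition 2 in Loquin and Strauss (2008), without equal spacing. For $s\ge2$, the memberships of an ordered partition need not be unimodal.

Let $z_k=\int x\mu_{A_k}(x)dx/\int\mu_{A_k}$ be the centroid of $A_k$, with $z_k=m_k$ if $\int\mu_{A_k}=0$.

**Proposition 1** *The ordered partitions of reach $s$ are the families*
$$\mu_{A_k}(x)=P(\xi_{k-1}\le x)-P(\xi_k\le x),$$
*where the random "cuts" $\xi_k\in[m_{k+1-s},m_{k+s}]$ are stochastically nondecreasing in $k$. With $a_k=\mathbb E\xi_k$ and $v_k=\operatorname{Var}\xi_k$:*

1. $\int\mu_{A_k}=a_k-a_{k-1}$;
2. $\mathbb E(\xi_k-z_k)^2=\mathbb E(\xi_{k-1}-z_k)^2$;
3. $4v_k\le(m_{k+s}-m_{k+1-s})^2$.

*Proof.* Take $\sum_{j>k}\mu_{A_j}$ as the distribution function of $\xi_k$. The converse follows by telescoping. Integration by parts gives $\int\varphi'\mu_{A_k}=\mathbb E\varphi(\xi_k)-\mathbb E\varphi(\xi_{k-1})$. The choices $\varphi(x)=x$ and $\varphi(x)=(x-z_k)^2$ give points 1 and 2. Point 3 is the usual bound on the variance of a bounded variable. ∎

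The critical ratio will be
$$\rho_s=\sqrt{1+(2s-1)^2},\qquad\text{so that }\rho_1=\sqrt2,\quad\rho_2=\sqrt{10}.$$

## 3 Fuzzy histogram density estimator on unequally spaced nodes

Let $D=[0,1]$ and $IMSE=\mathbb E_f\int_D(f_n-f)^2$. Let $\mathcal F$ be the class of $C^2$ densities on $\mathbb R$ with $|f|,|f'|,|f''|\le1$. We always require $w_k>0$.

**Definition 2** *The optimal risk on the nodes $m$ is*
$$\mathcal R_s(m,n)=\inf_{A,B}\ \sup_{f\in\mathcal F}IMSE,$$
*where $f_n$ is given by (1), $A$ is ordered of reach $s$, and $B$ is ordered of reach 1.*

The partitions may depend on $m$ and $n$. The cuts of $B$ are denoted by $\zeta_k\in I_k$, their means by $b_k$ and their distribution functions by $G_k$. Thus $w_k=b_k-b_{k-1}$, and on $I_k$ we have $\mu_{B_k}=1-G_k$ and $\mu_{B_{k+1}}=G_k$.

For any two strong fuzzy partitions, put
$$K(x,y)=\sum_k\frac{\mu_{B_k}(x)\mu_{A_k}(y)}{w_k},\qquad Tf(x)=\int K(x,y)f(y)dy.$$
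Then $\mathbb E_ff_n=Tf$ and $\int K(x,y)dx=1$. If both partitions have reach $s$, then $K(x,y)=0$ unless the indices of the gaps containing $x$ and $y$ differ by less than $2s$. Define
$$e_0=T1-1,\qquad e_i(x)=\int K(x,y)(y-x)^idy\quad(i=1,2).$$

We write $\asymp$ for equality up to positive constant factors. Unless stated otherwise, these factors, the constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $s$ and on the stated bounds for ratios of gaps.

**Proposition 2** *Let $A,B$ be strong fuzzy partitions of reach $s$. If the gaps meeting $[-1,2]$ have length at most $1/(2s)$, then*
$$\sup_{f\in\mathcal F}\int_D(Tf-f)^2\asymp\int_D(e_0^2+e_1^2+e_2^2).$$

*Proof.* Taylor's formula gives $|Tf-f|\le|e_0|+|e_1|+e_2/2$.

Conversely, for a small absolute constant $c_0>0$, the functions $c_0$, $c_0(2+x)$ and $c_0(1+x^2)$ on $[-1,2]$ extend to members of $\mathcal F$. To see this, multiply by a smooth cutoff and put the missing mass in a distant flat bump. On $D$, $Tf$ depends only on the restriction of $f$ to $[-1,2]$. The three biases are therefore $c_0$ times
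$$e_0,\qquad(2+x)e_0+e_1,\qquad(1+x^2)e_0+2xe_1+e_2,$$
and they control $e_0,e_1,e_2$ in turn. ∎

## 4 IMSE upper bound

Our constructions rest on one computation. Let $(y_k)$ be an increasing sequence with differences $d_k=y_{k+1}-y_k$, and suppose that $a_k=b_k=\bar y_k$ for all $k$. Then $\int\mu_{A_k}=w_k$, so
$$e_0=0,\qquad e_1(x)=z_k+(z_{k+1}-z_k)G_k(x)-x\quad\text{on }I_k.\tag{2}$$
Point 2 of Proposition 1 reads $v_k+(\bar y_k-z_k)^2=v_{k-1}+(\bar y_{k-1}-z_k)^2$, that is,
$$z_k-y_k=\frac{(d_k^2+4v_k)-(d_{k-1}^2+4v_{k-1})}{4(d_{k-1}+d_k)}.\tag{3}$$

The *plain choice* takes $y_k=m_k$, $\xi_k=\bar m_k$ and $\zeta_k$ uniform on $I_k$, so that $A$ is crisp and $B$ is triangular. It gives
$$e_1=\tfrac14\sum_k(g_k-g_{k-1})\mu_{B_k}.\tag{4}$$
To do better, we give the cuts more variance in the shorter gaps, so as to keep $d_k^2+4v_k$ nearly constant.

Assume from now on that $h\le g_k\le\rho h$, with $\rho\le\bar\rho$ for a fixed $\bar\rho$. Put $\eta=(\rho-\rho_s)_+$ and $\omega=s-\frac12$, so that $\rho_s^2-1=4\omega^2$. In the two constructions, lengths are measured in units of $h$.

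**Construction up to the threshold**

Let $\eta=0$. Take $y_k=m_k$, $B$ triangular, and
$$\xi_k=\bar m_k\pm\sigma_k^0\ \text{ with probability }\tfrac12\text{ each},\qquad\sigma_k^0=\tfrac12\sqrt{(\rho_s^2-g_k^2)_+}.\tag{5}$$
Since all gaps are at least 1, we have $\sigma_k^0\le\omega$ and $[\bar m_k-\omega,\bar m_k+\omega]\subset[m_{k+1-s},m_{k+s}]$. Moreover,
$$|\sigma_k^0-\sigma_{k-1}^0|\le\tfrac12\sqrt{|g_k^2-g_{k-1}^2|}\le\tfrac12\max(g_{k-1},g_k)\le\bar m_k-\bar m_{k-1}-\tfrac12.\tag{6}$$
So the lower atoms of the cuts increase with $k$, and so do the upper atoms. Hence (5) defines an ordered partition of reach $s$. As $g_k^2+4v_k=\rho_s^2$ for every $k$, (2) and (3) give $e_0=e_1=0$.

These memberships take only the values $0,\frac12,1$. For $s=1$, observations are counted as in the frequency polygon in gaps of length $\sqrt2$, and as in the edge frequency polygon in gaps of length 1.

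**Construction above the threshold**

Let $0<\eta\le\eta_0$, where $\eta_0$ is small in terms of $s$. Moving a centroid a distance $\Delta$ from its node will cost only $\Delta^3$ in squared bias. We use such moves to spread the excess $\eta$ over $N=\lceil\eta^{-1/5}\rceil$ gaps.

Call $I_k$ *long* if $g_k>\rho_s-1/(8\rho_s)$, a bound which exceeds 1, and *short* otherwise. Let $\theta_k$ be 1 for a long gap and 0 for a short one. Set
$$\Theta_k=\frac1N\sum_{i=0}^{N-1}\theta_{k-i},\qquad\Delta_k=-\rho_s\eta\sum_{i=1}^{N-1}\Big(1-\frac iN\Big)\theta_{k-i},$$
$$y_k=m_k+\Delta_k,\qquad H_k=\rho_s+\eta\Theta_k.$$
Then $|\Delta_k|\le\Delta:=\rho_s\eta N=\mathcal O(\eta^{4/5})$ and $d_k=g_k+\rho_s\eta(\Theta_k-\theta_k)$. We claim that
$$1+\rho_s\eta\Theta_k\le d_k\le H_k.\tag{7}$$
For a short gap, the left inequality follows from $g_k\ge1$. For a long gap, the right one follows from $g_k\le\rho_s+\eta$. In the two other cases there is a fixed margin, which suffices for small $\eta_0$.

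By (7), $0\le H_k^2-d_k^2\le\rho_s^2-1$. Thus $\sigma_k=\frac12\sqrt{H_k^2-d_k^2}$ lies in $[0,\omega]$. Let $Y_k\in\{-1,1\}$ have mean $\bar\Delta_k/\omega$, and put
$$\xi_k=\Big(1-\frac{\sigma_k}\omega\Big)\bar y_k+\frac{\sigma_k}\omega(\bar m_k+\omega Y_k).$$
This cut lies in $[\bar m_k-\omega,\bar m_k+\omega]$. It has mean $\bar y_k$ and variance $\sigma_k^2(1-\bar\Delta_k^2/\omega^2)$.

We check the stochastic ordering. As $\eta\to0$, the atoms of $\xi_k$ are $\bar m_k\pm\sigma_k^0+o(1)$, uniformly in $k$ and in the nodes.

- Suppose that $I_{k-1}$ and $I_k$ are short. Then $\Delta_{k-1}\le\Delta_k\le\Delta_{k+1}$, so $P(Y_k=1)\ge P(Y_{k-1}=1)$. By (6), each atom of $\xi_k$ exceeds the corresponding atom of $\xi_{k-1}$.
- Suppose that one of them is long. Its $\sigma^0$ is at most $\frac14$, so $\sigma^0_{k-1}+\sigma_k^0\le\omega+\frac14$. On the other hand, $\bar m_k-\bar m_{k-1}\ge\frac12(\rho_s+1-\frac18)\ge\omega+\frac7{16}$. Hence both atoms of $\xi_k$ exceed both atoms of $\xi_{k-1}$.

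To define $B$, let $U_k$ be uniform on $[y_k,y_{k+1}]$, and let $\zeta_k$ be the point of $I_k$ nearest to $U_k+t_k$. At $t_k=0$, the mean of $\zeta_k$ is $\bar y_k+\mathcal O(\Delta^2)$. The derivative of this mean in $t_k$ is $P(U_k+t_k\in I_k)$, which is at least $\frac12$ for $|t_k|\le\Delta$. We can therefore choose $t_k=\mathcal O(\Delta^2)$ so that $b_k=\bar y_k$.

**Squared bias bounding**

In the second construction, $d_k^2+4v_k=H_k^2+\mathcal O(\Delta^2)$ and $|H_k-H_{k-1}|\le\eta/N$. By (3), $z_k-y_k=\mathcal O(\eta/N+\Delta^2)$. The function $y_k+d_kG_k(x)-x$ equals $-t_k$ on $I_k$, except on a set of length $\mathcal O(\Delta)$, where it is $\mathcal O(\Delta)$. By (2),
$$\int_{I_k}e_1^2\le C(\eta^2/N^2+\Delta^3)\le C\eta^{12/5}.$$
The bound $C\eta^{12/5}$ also holds for $\eta=0$, by (5), and for $\eta>\eta_0$, by the plain choice.

Return to the original units. In all three cases $e_0=0$ and $e_2\le Ch^2$. Hence, for small $h$,
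$$\sup_{f\in\mathcal F}\int_D(Tf-f)^2\le C(h^4+\eta^{12/5}h^2).\tag{8}$$

**Variance bounding**

By Jensen's inequality, $f\le1$, and $\int\mu_{A_k}^2\le\int\mu_{A_k}=w_k$,
$$\int_D\operatorname{Var}f_n\le\frac1n\int_D\sum_k\frac{\mu_{B_k}}{w_k}\le\frac{\#\{k:[m_{k-1},m_{k+1}]\text{ meets }D\}}n.\tag{9}$$

Together, (8) and (9) prove the following result.

**Theorem 1** *Fix $s$ and $\bar\rho$. For all small $h$, all $n\ge1$, all $\rho\in[1,\bar\rho]$ and all nodes with $h\le g_k\le\rho h$,*
$$\mathcal R_s(m,n)\le C\Big(\frac1{nh}+h^4+(\rho-\rho_s)_+^{12/5}h^2\Big).$$

## 5 IMSE lower bound and optimization

Fix $\kappa\in(0,1]$, and again measure lengths in units of $h$. A *window* $W$ is a union of between $N$ and $3N$ consecutive gaps, all with lengths in $[\kappa,1/\kappa]$. Its *cost* is
$$Q=\int_W(e_1^2+N^2e_0^2).$$
If $W\subset D$ in the original units, then $N\kappa h\le1$. So, in those units,
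$$\int_W(e_0^2+e_1^2)\ge c\,h^3Q.\tag{10}$$

**A conservation law**

We first show that the compensation used in section 4 is forced. Put $\delta_k=z_k-m_k$ and $\ell_k=z_{k+1}-z_k$. Call $k$ *inner* if $I_k$ has at least $s+1$ gaps of $W$ on each side.

**Lemma 1** *Let $A,B$ be as in Definition 2. There is $q_0=q_0(s,\kappa)>0$ with the following property. If $Q\le q_0$, then there are reals $\alpha,\beta$ such that, for all inner $k$,*
$$\ell_k\ge\kappa/4,\qquad\ell_k^2+4v_k=\alpha+\beta\bar z_k+\mathcal O(\sqrt{NQ}).\tag{11}$$
*Moreover, $\sum_{k\text{ inner}}|\delta_k|^3\le CQ$.*

*Proof.* Let $\varepsilon_k=\|e_0\|_{L^2(I_k)}$ and $\tau_k=\varepsilon_k+\|e_1\|_{L^2(I_k)}$. Summing over $W$,
$$\sum\tau_k^2\le2Q,\qquad\sum\tau_k\le C\sqrt{NQ},\qquad\sum\varepsilon_k\le C\sqrt{Q/N}.\tag{12}$$
Steps 1 and 2 apply to any gap $I_k$ with at least $s$ gaps of $W$ on each side. For such a gap, $z_k$ and $z_{k+1}$ are within $C$ of $m_k$.

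*Step 1: the masses.* Put $r_i=\int\mu_{A_i}/w_i$. For $x\in I_k$, the point
$$\Gamma(x)=\big(1+e_0(x),\ e_1(x)+(x-m_k)(1+e_0(x))\big)$$
is a convex combination, with weights $1-G_k(x)$ and $G_k(x)$, of the two points $P_i=r_i\,(1,z_i-m_k)$, $i=k,k+1$.

By Markov's inequality, there are $x'$ in the first third of $I_k$ and $x''$ in its last third at which $|e_0|\le C\varepsilon_k$ and $|e_1|\le C\tau_k$. For small $q_0$, the second coordinates of $\Gamma(x')$ and $\Gamma(x'')$ differ by at least $\kappa/4$. The line through these two points thus has an equation $X=1+\lambda_0+\lambda_1Y$, with $\lambda_0,\lambda_1=\mathcal O(\varepsilon_k)$. It contains both $P_i$, so $r_i(1-\lambda_1(z_i-m_k))=1+\lambda_0$. Therefore
$$r_k=1+\mathcal O(\varepsilon_k),\qquad r_{k+1}=1+\mathcal O(\varepsilon_k).\tag{13}$$

*Step 2: the centroids.* On $I_k$, let $E_k(x)=z_k+\ell_kG_k(x)-x$. By (13), $E_k=e_1+\mathcal O(\varepsilon_k)$, so $\|E_k\|_{L^2(I_k)}\le C\tau_k$. Evaluation at $x'$ and $x''$ gives $\ell_k(G_k(x'')-G_k(x'))\ge\kappa/4$, whence $\ell_k\ge\kappa/4$.

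It follows that $z_k-x\le E_k(x)\le z_{k+1}-x$. Integrating $E_k^2$ near the two ends of $I_k$, and using that $\tau_k$ is small, we get
$$(\delta_k)_+^3+(-\delta_{k+1})_+^3\le C\tau_k^2.\tag{14}$$
Applied to the two gaps adjacent to $m_k$, this gives $|\delta_k|^3\le C(\tau_{k-1}^2+\tau_k^2)$. The last assertion of the lemma follows.

*Step 3: the means of the cuts.* Let $k$ be inner, and put $\tau_k'=\tau_{k-1}+\tau_k+\tau_{k+1}$. Since $\int_{I_k}G_k=m_{k+1}-b_k$, integration of $E_k$ gives
$$\ell_k(b_k-\bar z_k)=\tfrac12(\delta_k^2-\delta_{k+1}^2)-\int_{I_k}E_k.$$
By (14), $\delta_k^2+\delta_{k+1}^2\le C(\tau_k')^{4/3}\le C\tau_k'$. Thus $b_k-\bar z_k=\mathcal O(\tau_k')$. Also,
$$(a_k-b_k)-(a_{k-1}-b_{k-1})=w_k(r_k-1)=\mathcal O(\varepsilon_k).$$
By (12), there is a number $u$, independent of $k$ and with $|u|\le C$, such that
$$u_k:=a_k-\bar z_k=u+\mathcal O\big(\tau_k'+\sqrt{Q/N}\big).\tag{15}$$

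*Step 4: the variances of the cuts.* Let $S_k=\mathbb E(\xi_k-z_k)^2$. By point 2 of Proposition 1, $S_{k+1}=\mathbb E(\xi_k-z_{k+1})^2$. Hence
$$S_{k+1}-S_k=-2\ell_ku_k,\qquad\bar S_k=v_k+u_k^2+\ell_k^2/4.$$
Summing the first identity and using (12) and (15), we get $S_k=S-2uz_k+\mathcal O(\sqrt{NQ})$ for some constant $S$. By (15), $u_k^2=u^2+\mathcal O(\sqrt Q)$. The second identity now gives (11), with $\alpha=4(S-u^2)$ and $\beta=-8u$. ∎

**The cost of a change of spacing**

Let $\rho_s<\rho\le1/\kappa$ and $\eta=\rho-\rho_s$. A block of $N$ consecutive gaps is *fine* if all their lengths are at most 1, and *coarse* if all are at least $\rho$.

**Lemma 2** *Let $A,B$ be as in Definition 2, and let $N\ge N_0(s)$.*

1. *If $W$ consists of a coarse, a fine and a coarse block, in this order, then $Q\ge c\min(\eta^2/N,\ \eta^3N^4)$.*
2. *If $W$ consists of a fine and a coarse block, and $N\ge C/\eta$, then $Q\ge c\min(\eta^2/N,\ \eta^3)$.*

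*Proof.* Since $\eta$ is bounded, we may assume that $Q\le q_0$.

(1) By Lemma 1, each block contains two nodes with $|\delta|\le C(Q/N)^{1/3}$, at least $N/4$ indices apart and at least $N/8$ indices from the ends of the block. We have $\ell_k-g_k=\delta_{k+1}-\delta_k$. So the average of $\ell_k-g_k$ between these two nodes has absolute value at most $\gamma=CQ^{1/3}N^{-4/3}$.

There are therefore inner indices $k_1<k_2<k_3$, one in each block, with
$$\ell_{k_1},\ell_{k_3}\ge\rho-\gamma,\qquad0<\ell_{k_2}\le1+\gamma.$$
By point 3 of Proposition 1, $4v_{k_2}\le(2s-1)^2$. Hence $\ell_k^2+4v_k$ is at least $\rho^2-C\gamma$ at $k_1$ and $k_3$, and at most $\rho_s^2+C\gamma$ at $k_2$.

Now $\bar z_{k_1}<\bar z_{k_2}<\bar z_{k_3}$, and an affine function cannot be smaller at the middle point than at both outer points. So (11) yields
$$\rho^2-\rho_s^2\le C\big(\sqrt{NQ}+Q^{1/3}N^{-4/3}\big),$$
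which is the claim.

(2) The numbers $\ell_k^2+4v_k$ are bounded, and the $\bar z_k$ span a length at least $cN$. By (11), $|\beta|\le C(1+\sqrt{NQ})/N$. Compare the coarse gap adjacent to the junction with the $s$-th fine gap from the junction. As $\ell_k=g_k+\mathcal O(Q^{1/3})$, point 3 of Proposition 1 and (11) give
$$\rho^2-\rho_s^2\le C\big(1/N+\sqrt{NQ}+Q^{1/3}\big).$$
The term in $1/N$ is absorbed by the left side. ∎

For larger ratios, a positive cost is unavoidable even without monotonicity, and even if $B$ has wide cells.

**Lemma 3** *Let $\rho\ge7s$. There are $N$ and $q>0$, depending only on $s$ and $\kappa$, such that every coarse–fine–coarse window has $Q\ge q$, for all strong fuzzy partitions $A,B$ of reach $s$, ordered or not.*

*Proof.* Assume that $Q\le1$, so that $\int_W|e_0|\le C$. Let $Z_1,Z_2,Z_3$ be the three blocks, after removal of $4s$ gaps at each end of $W$. Choose $c_1,c_3>0$ so that $\psi=c_1\mathbb 1_{Z_1}-\mathbb 1_{Z_2}+c_3\mathbb 1_{Z_3}$ is orthogonal to $1$ and $x$. Then $c_1|Z_1|+c_3|Z_3|=|Z_2|$ and $c_1,c_3\le C$. Also $\psi=\varphi''$ for a $C^1$ function $\varphi$ supported on $Z_1\cup Z_2\cup Z_3$, with $|\varphi'|\le CN$ and $|\varphi|\le CN^2$.

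Write $T\varphi-\varphi=e_0\varphi+e_1\varphi'+J$. Since $\int K(x,y)dx=1$, the left side has integral zero. Thus
$$\int J\le CN^{3/2}\sqrt Q.$$
The Taylor remainder $J$ equals $\psi e_2/2$, except within $2s$ gaps of the endpoints of the $Z_i$. There $|J|\le C(1+e_0)$. Hence $\int J\ge\frac12\int\psi e_2-C$.

Away from these endpoints, $e_2\le4s^2(1+e_0)$ on $Z_2$. So $\int_{Z_2}e_2\le4s^2|Z_2|+C$.

For $i=1,3$, let $\mathcal Z$ be the set of centroids $z_k$ such that $\mu_{B_k}$ does not vanish on $Z_i$. It has at most $|Z_i|/\rho+C$ points. By Jensen's inequality, $e_2\ge(1+e_0)\min\{\rho/2,\operatorname{dist}(\cdot,\mathcal Z)\}^2$ on $Z_i$. Therefore
$$\int_{Z_i}e_2\ge\int_0^{\rho/2}2t\,\big(|Z_i|-2t\,\#\mathcal Z\big)dt-C\ge\frac{\rho^2}{12}|Z_i|-C.$$

As $\rho^2/12-4s^2\ge1/12$, we obtain $\kappa N/24-C\le CN^{3/2}\sqrt Q$. It remains to fix $N$ large. ∎

**The two classical terms**

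Return to the original units. Suppose that $D$ contains at least $c/h$ disjoint runs of $4s+1$ gaps with lengths in $[\kappa h,h/\kappa]$. For $y$ in the central gap of a run, $K(\cdot,y)$ is a probability density on that run, so $\int_DK(x,y)^2dx\ge c/h$. For a density $f\in\mathcal F$ equal to $c_0$ on $D$, it follows that
$$n\,IMSE\ge\frac ch-\int_D(Tf)^2\ge\frac ch-2-2\,IMSE.$$
Hence, for small $h$ and any partitions of reach $s$,
$$\sup_{f\in\mathcal F}IMSE\ge\frac c{nh}.\tag{16}$$

Next, let $h\le g_k\le\bar\rho h$ and let $B$ have reach 1. On at least half of $I_k$, the distance to $\{z_k,z_{k+1}\}$ is at least $h/8$. There $e_2\ge(1+e_0)h^2/64$, so $|e_0|\ge\frac12$ or $e_2\ge h^2/128$. By Proposition 2,
$$\sup_{f\in\mathcal F}IMSE\ge ch^4.\tag{17}$$

**Optimal bin width**

**Theorem 2** *Fix $s\ge1$ and $\bar\rho\ge1$. There is $h_0>0$ such that, uniformly in $n\ge1$, $h\le h_0$ and $\rho\in[1,\bar\rho]$,*
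$$\sup_{m:\ h\le g_k\le\rho h}\mathcal R_s(m,n)\asymp\frac1{nh}+h^4+(\rho-\rho_s)_+^{12/5}h^2.$$
*The minimum over $h\le h_0$ is of order*
$$n^{-4/5}+(\rho-\rho_s)_+^{4/5}\,n^{-2/3},$$
*and this order is attained at $h^*=h_0\min\{n^{-1/5},(\rho-\rho_s)_+^{-4/5}n^{-1/3}\}$.*

*Proof.* By Theorem 1, (16) and (17), only the lower bound $c\eta^{12/5}h^2$ remains, for $\eta=\rho-\rho_s>0$. Take $N=N_0\lceil\eta^{-1/5}\rceil\asymp\eta^{-1/5}$. Repeat periodically $N$ gaps of length $\rho h$, then $N$ of length $h$, then $N$ of length $\rho h$. By point 1 of Lemma 2, each period has cost at least $c\eta^{11/5}$.

If $6N\bar\rho h\le1$, then $D$ contains at least $c/(Nh)$ periods. By (10) and Proposition 2, the worst-case integrated squared bias is at least
$$\frac c{Nh}\,h^3\eta^{11/5}\ge c\,\eta^{12/5}h^2.$$
Otherwise $\eta^{1/5}\le Ch$, and (17) suffices. The minimization over $h$ is elementary. ∎

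The same lemmas settle particular families of nodes. Table 1 lists some of the resulting rates.

**Corollary 1**

1. *Let the gaps be bounded away from $0$ and $\infty$. There are ordered partitions $A,B$ of reach 1 for which $T$ reproduces affine functions if and only if $\sup g_k\le\sqrt2\,\inf g_k$.*
2. *Fix $\rho>\rho_s$. If the gaps equal $h$ to the left of $\frac12$ and $\rho h$ to its right, then $\mathcal R_s\asymp1/(nh)+h^3$ for small $h$, with constants depending on $s$ and $\rho$.*
3. *Let $m_0=0$ and $g_k=hV_k$, where the $V_k$ are i.i.d., positive and have a finite third moment. Let $\rho_V\in[1,\infty]$ be the ratio of the supremum to the infimum of their support. Almost surely, for all small $h$ and all $n$,*
$$\mathcal R_s\asymp\begin{cases}1/(nh)+h^4&\text{if }\rho_V\le\rho_s,\\1/(nh)+h^2&\text{if }\rho_V>\rho_s,\end{cases}$$
*with constants depending on $s$ and the law of $V_0$. If $\rho_V>7s$, as for Poisson nodes, the lower bound holds for all strong fuzzy partitions $A,B$ of reach $s$.*

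*Proof.* (1) Sufficiency is given by (5). Conversely, if $T$ reproduces affine functions, every window has cost zero. By Lemma 1, $z_k=m_k$ and $g_k^2+4v_k$ is an affine function of $\bar m_k$ on the whole line. Being bounded, it is constant. This constant lies in $[g_k^2,2g_k^2]$ for every $k$.

(2) For the plain choice, (4) shows that $e_1$ is $\mathcal O(h)$ and vanishes outside two gaps. With (9), this gives the upper bound. For the lower bound, apply point 2 of Lemma 2 at the junction with a fixed large $N$, and use (10), Proposition 2 and (16).

(3) If $\rho_V\le\rho_s$, use Theorem 1, (16) and (17).

Otherwise, choose intervals $[t',t]$ and $[\rho t,t'']$ in $(0,\infty)$, both of positive probability, with $\rho>\rho_s$. Take $th$ as the unit of length, fix $N=N_0$, and split the gaps into consecutive groups of $3N$. Independently of the others, each group is a coarse–fine–coarse window with a fixed positive probability. By the strong law of large numbers, $D$ contains at least $c/h$ such windows for small $h$, and the largest gap meeting $[-1,2]$ tends to zero. Lemma 2, (10), Proposition 2 and (16) give the lower bound. If $\rho_V>7s$, take $\rho\ge7s$ and use Lemma 3, with its value of $N$.

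For the upper bound, the plain choice has $e_0=0$, so $|Tf-f|\le g_{k-1}+g_k+g_{k+1}$ on $I_k$. Its integrated squared bias is at most $C\sum g_k^3$, summed over the gaps meeting $D$ and their neighbours. This is $\mathcal O(h^2)$ by the strong law, and (9) bounds the variance. ∎

## 6 Conclusion

Fuzziness can compensate for unequal spacing, by an amount that can be computed exactly. To avoid a first-order bias, the squared length of a gap plus four times the variance of its cut must stay nearly constant along the line. With the cells of Loquin and Strauss, this sum lies between $g_k^2$ and $2g_k^2$, which gives the threshold $\sqrt2$. Up to the threshold, their rate $n^{-2/3}$ improves to $n^{-4/5}$ on all admissible nodes. Above it, there are nodes on which their rate is optimal for the estimator (1).

Wider cells raise the threshold, but no fixed reach removes it. We have not determined its exact value when the interpolating partition $B$ is also widened, or when cells of reach $s\ge2$ are required to be unimodal.

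## References

- Chacon, R. V., Walsh, J. B., 1976. One-dimensional potential embedding. *Séminaire de Probabilités X*, Lecture Notes in Mathematics 511, 19–23.
- Goodman, I. R., 1982. Fuzzy sets as equivalence classes of random sets. In: Yager, R. R. (Ed.), *Fuzzy Set and Possibility Theory*. Pergamon Press.
- Jones, M. C., 1989. Discretized and interpolated kernel density estimates. *Journal of the American Statistical Association* 84, 733–741.
- Jones, M. C., Samiuddin, M., Al-Harbey, A. H., Maatouk, T. A. H., 1998. The edge frequency polygon. *Biometrika* 85, 235–239.
- Korovkin, P. P., 1960. *Linear Operators and Approximation Theory*. Hindustan Publishing.
- Loquin, K., Strauss, O., 2008. Histogram density estimators based upon a fuzzy partition. *Statistics and Probability Letters* 78 (13), 1863–1868.
- Perfilieva, I., 2006. Fuzzy transforms: theory and applications. *Fuzzy Sets and Systems* 157, 993–1023.
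- Scott, D. W., 1985. Frequency polygons: theory and application. *Journal of the American Statistical Association* 80, 348–354.
- Scott, D. W., 1992. *Multivariate Density Estimation*. Wiley.
- Waltman, L., Kaymak, U., Van Den Berg, J., 2005. Fuzzy histograms: a statistical analysis. In: *EUSFLAT-LFA 2005*, Barcelona, pp. 605–610.

**Table 1**

Order of the optimal risk $\mathcal R_s$ after optimization over small $h$

| Gaps | $s=1$ | $s=2$ |
|---|---|---|
| Arbitrary in $[h,\sqrt2\,h]$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $h$ to the left of $\frac12$, $2h$ to its right | $n^{-3/4}$ | $n^{-4/5}$ |
| Independent, uniform on $[h,2h]$ | $n^{-2/3}$ | $n^{-4/5}$ |
| Independent, exponential with mean $h$ | $n^{-2/3}$ | $n^{-2/3}$ |
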